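# Affine Policies Enforce Relative Degree $r$ Constraints on Integrator Chains at a Price of $\Theta(\sqrt r)$ under Fixed Model Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** High Relative Degree POLICEd RL certifies a constraint on a black-box system by making the policy affine on a bounded buffer. We determine the cost of affinity for the plant $y^{(r)}=u+d$, whose unknown residual satisfies $|d|\le\varepsilon$ with $0<\varepsilon\le1$. The policy must protect every state from which some input $|u|\le1$ keeps the unperturbed output in $[-1,1]$ forever. Its *price* is the least $\rho\ge1$ for which it maintains $-\rho\le y\le1$ and $|u|\le\rho$, so the safety constraint $y\le1$ is never relaxed. A discontinuous nonlinear feedback has price at most $1+\varepsilon$. We prove that every static affine policy has price at least $c\sqrt{\varepsilon r}$, and we construct one of price at most $C\sqrt r$. For fixed $\varepsilon$, the optimal price is thus $\Theta(\sqrt r)$. For large $r$, this order is attained by Butterworth feedback with a constant offset. In contrast, every affine policy with real closed-loop poles has price at least $(\varepsilon2^{r-2})^{1/3}$.

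## I. Introduction

Hard constraints are difficult to certify when a policy is learned and the plant is only available as a simulator. POLICEd RL [2] addresses this difficulty with a neural network that is exactly affine on a polytope called the buffer [3]. Given a bound on the nonlinearity of the plant, safety can then be tested at the vertices of the buffer. Bouvier, Nagpal and Mehr [1] extended this method to constraints of relative degree $r\ge2$, where the input first appears in the $r$th derivative of the output.

The guarantee of [1] lasts while the trajectory stays above the lower bounds of the buffer. For $r\ge3$, every trajectory it covers leaves the buffer in finite time (Remark 1). A lasting guarantee of the same kind needs an affine region that retains its trajectories. We ask how large this region and the input must be if the affine policy is to protect all the states that an unrestricted controller could protect.

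Linear designs for such constraints are commonly cascades of first-order inequalities, or otherwise use real poles. Examples include exponential control barrier functions (CBFs) [4], nonovershooting regulation [5], and full-order affine CBFs [6]. Recent work [7] characterizes the stabilizing linear feedbacks that satisfy high-order CBF conditions. Input limits are handled by nonlinear constructions in [8], [9]. Nonlinear controllers are known to outperform linear ones in peak-to-peak control [10], and affine decision rules have a square-root gap in two-stage robust optimization [11]. We know of no earlier bound, as a function of $r$, comparing the best affine policy with the maximal safe set of an integrator chain.

Our results rest on the dispersion of the Butterworth filter, which delays different frequencies by different amounts. Dispersion yields test signals that cost every affine policy a factor $\sqrt r$. It also shapes the step response so that a constant braking offset of size $\sqrt r$ dominates all other transients at all times.

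Several ingredients are classical. Butterworth poles solve the quadratic version of the problem [12], and related $L^2$ problems on the half-line are treated in [13]. Square-root growth caused by dispersion is familiar from finite difference schemes [14]. Our estimate of $L^1$ norms through $L^2$ tails follows an idea of Beurling [15]. Here we need peak bounds on a half-line, together with a one-sided constraint that has no slack.

We make three contributions for perturbed integrator chains.

1. We prove that every affine policy has price $\Omega(\sqrt{\varepsilon r})$, and that real poles make the price exponential in $r$.
2. We construct a single affine policy that protects the entire maximal safe set at price $O(\sqrt r)$.
3. We derive a black-box vertex test for this policy on a polytope with $4(r-1)$ vertices in the output derivatives. Its guarantee needs no assumption that these derivatives stay above lower bounds.

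Section II defines the price. Section III contains the theorems and their proofs, and Section IV lists open questions. The Appendix collects the estimates on the Butterworth filter.

*Notation:* The letters $c,C$ denote positive absolute constants that may change between occurrences, and $r_0$ is a sufficiently large absolute constant. We write $D=d/dt$, $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$, and $(f*g)(t)=\int_0^tf(t-v)g(v)\,dv$. Impulse responses vanish for $t<0$, and their derivatives are taken on $t>0$. A polynomial is Hurwitz if its roots have negative real parts.

## II. Framework

We consider the state $s=(y,\dot y,\dots,y^{(r-1)})$, with $r\ge2$, and the plant
$$y^{(r)}(t)=u(t)+d(t),\qquad |d(t)|\le\varepsilon,\qquad 0<\varepsilon\le1.\tag{1}$$
The measurable residual $d$ is unknown. Its bound plays the role of the approximation measure of [1]. The safety constraint is $y\le1$.

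**Definition 1.** A curve $y^*:[0,\infty)\to[-1,1]$ is *admissible* if it is of class $C^{r-1}$ and $y^{*(r-1)}$ is $1$-Lipschitz. The *maximal safe set* $\mathcal M\subset\mathbb R^r$ consists of the initial states of admissible curves.

Any corridor $[y_{min},y_{max}]$ and any symmetric input bound reduce to this case by rescaling output and time. By Landau's inequality, the intermediate derivatives of admissible curves are bounded in terms of $r$ alone. Hence $\mathcal M$ is compact. It is also convex and symmetric.

An *affine policy* and its closed-loop polynomial are
$$\mu(s)=-b-\sum_{k=0}^{r-1}a_ks_{k+1},\qquad q(z)=z^r+\sum_{k=0}^{r-1}a_kz^k.$$
The closed loop is $q(D)y=d-b$.

**Definition 2.** The *price* of a policy is the infimum of the $\rho\ge1$ such that
$$-\rho\le y(t)\le1\quad\text{and}\quad|u(t)|\le\rho\qquad\text{for all }t\ge0,$$
for every $s(0)\in\mathcal M$ and every residual $d$.

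The price measures the extra input authority and the extra depth, on the safe side of the constraint, that the policy needs.

**Problem 1.** Find the least price of an affine policy as a function of $r$.

**Remark 1 (the buffer of [1] does not retain trajectories).** In the notation of [1], let $g=\beta(y_{max}-y)-\dot y$ and $r\ge3$. The strict entry condition of [1, Theorem 1] gives $\dot g(t_0)>0$. Inside the buffer we have $\ddot g\ge0$, by the dissipation inequality if $r=3$ and by the upper bound on $s_4$ if $r\ge4$. Thus $g$ grows at least linearly, and the trajectory leaves the compact buffer.

**Remark 2 (nonlinear policies pay almost nothing).** We use extremal aiming [16]. Write (1) as $\dot s=As+e_r(u+d)$. Choose $k$ and $P\succ0$ with $x^\top P(A+e_rk^\top)x\le-|x|^2$ for all $x$. Let $p$ be the projection of $s$ on $\mathcal M$ in the $P$-norm, let $x=s-p$, and set
$$u=k^\top x-(1+\varepsilon)\operatorname{sat}(e_r^\top Px/\delta).$$
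An admissible curve from $p$ has its states in $\mathcal M$, so $x^\top P(Ap+e_ru^*)\le0$ for some $|u^*|\le1$. Consequently
$$\tfrac{d}{dt}\,\tfrac12x^\top Px=x^\top P\dot s\le-|x|^2+(1+\varepsilon)\delta.$$
From $\mathcal M$, this Lipschitz feedback keeps $|y|\le1+o(1)$ and $|u|\le1+\varepsilon+o(1)$ as $\delta\to0$. With the sign function in place of the saturation, every Filippov solution has $x\equiv0$, and the price is at most $1+\varepsilon$.

## III. The Price of Affine Policies

Both bounds use the Butterworth polynomial
$$B(z)=\prod_{j=1}^r(z+e^{i\alpha_j}),\qquad\alpha_j=\frac{(2j-1-r)\pi}{2r}.$$
It is real and Hurwitz, and it satisfies
$$B(0)=1,\qquad B(z)=z^rB(1/z),\qquad B(z)B(-z)=1+(-1)^rz^{2r}.\tag{2}$$
Let $\Lambda(z)=\sum_j\log(z+e^{i\alpha_j})$, with principal logarithms, and let $\theta(\omega)=\operatorname{Im}\Lambda(i\omega)$. Define the low-pass and high-pass responses
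$$L(\omega)=\frac1{B(i\omega)}=\frac{e^{-i\theta(\omega)}}{\sqrt{1+\omega^{2r}}},\qquad H(\omega)=(i\omega)^rL(\omega).$$
Their moduli are at most $1$ and are monotone on $\omega>0$. By (2),
$$B(i\omega)=\overline{L(\omega)}+(i\omega)^r\,\overline{H(\omega)}.\tag{3}$$
Let $\kappa$ be the impulse response of $1/B$, let $\psi=\kappa^{(r)}$, and let $K(t)=\int_0^t\kappa$. Then $\hat\kappa=L$ and $\hat\psi=H-1$.

### A. Lower Bound

Our lower bound holds even if the safety constraint is relaxed to $y\le\rho$.

**Theorem 1.** *Let $r\ge2$, $0<\varepsilon\le1$ and $\rho\ge1$. Suppose that an affine policy for (1) keeps $|y|\le\rho$ and $|u|\le\rho$ at all times, for every $s(0)\in\mathcal M$ and every residual. Then*
$$\rho\ge c\sqrt{\varepsilon r}.$$
*If all roots of $q$ are real, then also $\rho\ge(\varepsilon2^{r-2})^{1/3}$.*

The reason is a conflict between two requirements. The gains must be small to respect the input bound on $\mathcal M$, and large to reject the residual. Dispersion tightens each requirement by a factor $\sqrt r$.

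*Proof.* Let $h$ be the impulse response of $1/q$. Subtracting the responses to $d$ and $-d$ from $s(0)=0$ gives $|h*d|\le\rho$ and $|h^{(r)}*d|\le\rho$. Therefore
$$\|h\|_1\le\rho/\varepsilon,\qquad\|h^{(r)}\|_1\le\rho/\varepsilon.\tag{4}$$
In particular, $q$ is Hurwitz. Comparing the initial inputs at $s$ and $-s$ gives $|\sum_ka_ks_{k+1}|\le\rho$ on $\mathcal M$. Every admissible curve of class $C^r$ thus satisfies
$$|q(D)y^*(0)|\le\rho+1\le2\rho.\tag{5}$$

Since $\rho\ge1$, it suffices to prove the first claim for $r\ge r_0$. Put
$$G(\omega)=\frac{i\omega}{(1+i\omega)^2(1-i\omega)}.$$
If $F$ is rational and bounded on the closed right half-plane, Cauchy's formula gives
$$\frac1{2\pi}\int F(i\omega)G(\omega)\,d\omega=\frac{F(1)}4.\tag{6}$$

Consider the real $C^r$ function $\chi(t)=\frac1{2\pi}\int LGe^{i\omega t}d\omega$, for which $\chi^{(r)}(t)=\frac1{2\pi}\int HGe^{i\omega t}d\omega$. By Lemma 1 below, $c\sqrt r\,\chi$ is admissible. Applying (6) to $q/B$ and then using (5), we get
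$$\frac{q(1)}{4B(1)}=q(D)\chi(0)\le\frac{C\rho}{\sqrt r}.\tag{7}$$

Next apply (6) to $B/q$ and expand $B$ by (3). We have $1/q(i\omega)=\hat h$ and $(i\omega)^r/q(i\omega)=1+\widehat{h^{(r)}}$. Fubini's theorem, Lemma 1 and (4) yield
$$\frac{B(1)}{4q(1)}=\frac1{2\pi}\int\Big(\hat h\,\overline L+\big(1+\widehat{h^{(r)}}\big)\overline H\Big)G\,d\omega\le\frac{C\big(\|h\|_1+1+\|h^{(r)}\|_1\big)}{\sqrt r}\le\frac{C\rho}{\varepsilon\sqrt r}.\tag{8}$$
The left sides of (7) and (8) are positive, and their product is $1/16$. Hence $\rho^2\ge c\varepsilon r$.

For the second claim, write $q(z)=\prod_j(z+\lambda_j)$ with $\lambda_j>0$. All curves $\cos(t+\phi)$ are admissible, so (5) gives $|q(i)|\le2\rho$. By (4), $q(0)\ge\varepsilon/\rho$. Thus
$$4\rho^2\ge\prod_j(1+\lambda_j^2)\ge2^rq(0)\ge2^r\varepsilon/\rho.\qquad\blacksquare$$

The second claim covers the affine laws obtained by imposing a cascade of linear barrier conditions with equality. It does not cover the switching safety filters built from them. The dissipation inequality of [1], taken with equality, has $q=z^{r-1}(z+\beta)$ and therefore infinite price.

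**Remark 3 (deterministic black boxes).** Time-dependent residuals fit the autonomous setting of [1]. Add a state with $\dot s_{r+1}=-s_{r+1}$ and $s_{r+1}(0)=1$. Every smooth residual compactly supported in $(0,\infty)$ is then a smooth function of $s_{r+1}$. These residuals suffice for (4), even if they must vanish at finitely many prescribed test points. Any affine dependence of the policy on $s_{r+1}$ cancels in the differences used for (4) and (5). Theorem 1 therefore applies to a POLICEd policy whose affine region is certified, from $\varepsilon$ and finitely many evaluations of the nominal plant, to retain the trajectories starting in $\mathcal M\times\{1\}$.

### B. Controller Design

We now match the lower bound while keeping the constraint $y\le1$ exact.

**Theorem 2.** *For every $r\ge2$ there is an affine policy for (1), with $q$ Hurwitz, whose price is at most $C\sqrt r$ for all $\varepsilon\le1$. For $r\ge r_0$ one can take*
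$$q=B,\qquad b=C_*\sqrt r,$$
*with an absolute constant $C_*$. Moreover, $y(t)\le y^*(t)$ for all $t\ge0$ and every admissible curve $y^*$ with the same initial state as $y$.*

The closed-loop output thus stays below all the admissible curves available from its initial state, although the policy never computes any of them.

*Proof.* Let $r\ge r_0$, let $y^*$ be an admissible curve starting at $s(0)$, and set $w=B(D)y^*$. The difference $y-y^*$ has zero initial state and solves $B(D)(y-y^*)=d-w-b$. Since $\int_0^\infty\psi=H(0)-1=-1$, we obtain
$$y=y^*+\kappa*(d-w)-bK,\tag{9}$$
$$u=y^{*(r)}-w+\psi*(d-w)+b\int_t^\infty\psi\qquad\text{a.e.}\tag{10}$$
Lemma 2 bounds $w$, $\kappa*w$ and $\psi*w$ by $C\sqrt r$. Lemma 5 gives $\|\kappa\|_1,\|\psi\|_1\le C\sqrt r$. Together with Lemma 3, these bounds give
$$|\kappa*(d-w)|(t)\le C\sqrt r\,\min\Big\{1,\int_0^t|\kappa|\Big\}\le C_*\sqrt r\,K(t)$$
for an absolute constant $C_*$. With $b=C_*\sqrt r$, equation (9) yields $y\le y^*\le1$.

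Lemma 3 also gives $K\le C$, so $y\ge-C\sqrt r$. Lemma 6 gives $|\int_t^\infty\psi|\le C$, so (10) and the continuity of $u$ yield $|u|\le C\sqrt r$.

For the finitely many $r<r_0$, take $q=(z+1)^r$, whose impulse response $h$ is nonnegative. Choose $b=1+\sup_{y^*}\|q(D)y^*\|_\infty$, which is finite by Landau's inequality. Then $y-y^*=h*(d-q(D)y^*-b)\le0$. The price is finite because $h$ and $h^{(r)}$ are integrable. $\blacksquare$

### C. Buffer Design

Let $\mu$ be the policy of Theorem 2 and $\rho$ its price for $\varepsilon=1$. The set $\mathcal R$ of states reachable from $\mathcal M$ under $\mu$ with $|d|\le1$ is bounded. Choose a simplex $\Sigma\subset\mathbb R^{r-2}$ containing $(s_2,\dots,s_{r-1})$ for all $s\in\mathcal R$, and define
$$\mathcal Q=\big\{s:\ -\rho\le s_1\le1,\ \ |\mu(s)|\le\rho,\ \ (s_2,\dots,s_{r-1})\in\Sigma\big\}\supset\mathcal R.$$
Since $a_{r-1}>0$, this polytope is affinely equivalent to a rectangle times a simplex. It has $4(r-1)$ vertices, whereas the count in [1, Lemma 5] is the Fibonacci number $F_{r+2}$.

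As in [1], let a black-box closed loop have state $s\in\mathbb R^n$, whose first $r$ components $s_{1:r}$ are $y,\dots,y^{(r-1)}$. Let $y^{(r)}=\tilde f_r(s)$ with $\tilde f_r$ continuous, and let $\mathcal P\subset\mathbb R^{n-r}$ be a polytope.

**Corollary 1.** *Assume that $\tilde f_r$ is within $\varepsilon_0$ of some affine function on $\mathcal Q\times\mathcal P$, and that*
$$|\tilde f_r(v)-\mu(v_{1:r})|<1-2\varepsilon_0$$
*at every vertex $v$ of $\mathcal Q\times\mathcal P$. If $s_{1:r}(0)\in\mathcal M$, then $s_{1:r}(t)\in\mathcal Q$, and hence $y(t)\le1$, for as long as the remaining components stay in $\mathcal P$.*

*Proof.* We use the convexity argument of [1, Lemma 1]. The affine approximant differs from $\mu$ by less than $1-\varepsilon_0$ at the vertices, hence on all of $\mathcal Q\times\mathcal P$. So $d=\tilde f_r-\mu$ satisfies $|d|<1$ there. At a first time with $|d|=1$, we would have $s_{1:r}\in\mathcal R\subset\mathcal Q$ and thus $|d|<1$, a contradiction. $\blacksquare$

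For $n=r$ this guarantee never expires. The approximation measure must, however, be valid on all of $\mathcal Q\times\mathcal P$, which may be much larger than the buffer of [1].

### D. Supporting Lemmata

All lemmata assume $r\ge r_0$. We put $\eta=r^{-1/2}$ and $\tau=\Lambda'(0)=1/\sin(\pi/2r)$. We use van der Corput's lemma [17, Ch. VIII]: if $k\in\{2,3\}$, $\phi$ is real, and $|\phi^{(k)}|\ge\lambda$ on an interval $I$, then
$$\Big|\int_Iae^{i\phi}\Big|\le C\lambda^{-1/k}\Big(\sup_I|a|+\int_I|a'|\Big).\tag{11}$$

**Lemma 1.** *For $W\in\{L,H,\overline L,\overline H\}$ and all real $t$, we have $\big|\int WGe^{i\omega t}d\omega\big|\le Cr^{-1/2}$.*

*Proof.* By conjugate symmetry, it suffices to treat $\omega>0$. The interval $[1-\eta,(1-\eta)^{-1}]$ contributes $O(\eta)$. Split the rest into its intersections with the intervals $[2^j,2^{j+1}]$.

Up to a unimodular constant, the integrand has phase $\omega t\pm\theta(\omega)$ and amplitude $|W|G$. The supremum and variation of the amplitude are $O(2^j)$ for $j<0$ and $O(2^{-2j})$ for $j\ge0$. By Lemma 4, $|\theta''|$ is at least $cr2^j$ and $cr2^{-3j}$, respectively. Thus (11) bounds piece $j$ by $Cr^{-1/2}2^{-|j|/2}$, and we sum over $j$. $\blacksquare$

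The next lemma gains a factor $\sqrt r$ over Young's inequality in the two convolutions.

**Lemma 2.** *If $y^*$ is admissible and $w=B(D)y^*$, then $\|w\|_\infty$, $\|\kappa*w\|_\infty$ and $\|\psi*w\|_\infty$ are at most $C\sqrt r$.*

*Proof.* We first show that, almost everywhere,
$$w(t)=y^{*(r)}(t)+\int_0^\infty\big[\kappa(v)y^*(t+v)+\psi(v)y^{*(r)}(t+v)\big]dv.\tag{12}$$
On $v>0$ we have $B(D)\kappa=0$, so $\kappa+(-1)^r\psi^{(r)}=0$ by (2). After $r$ integrations by parts, the integral in (12) reduces to boundary terms at $v=0$. It is therefore a fixed linear form in $y^*(t),\dots,y^{*(r-1)}(t)$. On the curve $e^{i\omega t}$ at $t=0$, this form equals $\overline L+(i\omega)^r(\overline H-1)$, which is $B(i\omega)-(i\omega)^r$ by (3). This identifies its coefficients and proves (12). Lemma 5 now gives the bound on $w$.

Let $f\in\{\kappa,\psi\}$ and insert (12) in $(f*w)(t)$. The first term contributes at most $\|f\|_1\le C\sqrt r$. Each of the other two contributes at most $\int_0^\infty|Q(x)|dx$, where $g\in\{\kappa,\psi\}$ and
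$$Q(x)=\int_0^{\min(t,x)}f(t-v)g(x-v)\,dv.$$
Define
$$R^{f,g}_t(x)=\int_0^\infty f(t+v)g(x+v)\,dv.\tag{13}$$
Extending the integral defining $Q$ to $v=-\infty$ shows that $Q(x)+R^{f,g}_t(x)$ equals $R_0^{f,g}(x-t)$ for $x\ge t$, and $R_0^{g,f}(t-x)$ for $x<t$. Lemma 7 then gives $\|Q\|_1\le C\sqrt r$. $\blacksquare$

The following lemma lets the offset enforce the constraint without slack.

**Lemma 3.** *For all $t\ge0$, we have $c\min\{1,\int_0^t|\kappa|\}\le K(t)\le C$.*

*Proof.* Fourier inversion gives
$$K(t)=\frac12+\frac1\pi\int_0^\infty|L(\omega)|\,\frac{\sin(\omega t-\theta(\omega))}{\omega}\,d\omega.$$
Write $t=\tau+xr^{1/3}$, fix $M\ge1$, and let $r\to\infty$. The following estimates are uniform in $x$.

- The range $\omega\ge1-\eta$ contributes $O(\eta+1/r)$.
- The range $[Mr^{-1/3},1-\eta]$ contributes $O(1/M)$, by Lemma 4(a) and (11) with $k=3$.
- On the remaining range put $\omega=\xi r^{-1/3}$. By Lemma 4(c), the phase is $x\xi-(\gamma+o(1))\xi^3$, where $\gamma=2/(9\pi)$. Also $1-|L|\le\omega^{2r}$.

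By (11), we also have $\int_M^\infty\sin(x\xi-\gamma\xi^3)\,d\xi/\xi=O(1/M)$. Letting $M\to\infty$ shows that $K(\tau+xr^{1/3})$ converges, uniformly in $x\in\mathbb R$, to
$$\mathcal A(x)=\frac12+\frac1\pi\int_0^\infty\frac{\sin(x\xi-\gamma\xi^3)}\xi\,d\xi=\int_{-\infty}^{x/(3\gamma)^{1/3}}\operatorname{Ai}(-v)\,dv.$$
The last equality follows from the integral representation of the Airy function and $\int_0^\infty\operatorname{Ai}=1/3$. Moreover, $\mathcal A(-\infty)=0$ and $\mathcal A(+\infty)=1$ [18, §§9.5, 9.10].

We claim that $\mathcal A>0$. The function $f(v)=\operatorname{Ai}(-v)$ solves $f''=-vf$ and is positive before its first zero. At any zero $z$, the functions $g_\pm(v)=|f(z\pm v)|$ start from $0$ with equal slopes. While both are positive,
$$(g_-'g_+-g_+'g_-)'=2vg_+g_->0.$$
Hence $g_->g_+$ until $g_+$ vanishes again. Each arch of $f$ therefore has smaller area than the preceding one. The first arch is positive and the signs alternate, which proves the claim.

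Let $x_0$ be the constant of Lemma 8. The function $\mathcal A$ is bounded, and it is bounded away from zero on $[-x_0,\infty)$. For $r\ge r_0$, we conclude that $K\le C$ everywhere and that $K(t)\ge c$ for $t\ge\tau-x_0r^{1/3}$. For smaller $t$, Lemma 8 gives $K(t)=\int_0^t|\kappa|$. $\blacksquare$

## IV. Conclusion and Future Work

For an integrator chain with a fixed positive residual bound, protecting the maximal safe set by an affine policy costs a factor $\Theta(\sqrt r)$ in the larger of input authority and depth. No choice of buffer or training algorithm removes this factor while the protected trajectories stay in one affine region. Attaining it for large $r$ requires complex poles.

We have not computed the constants or $r_0$, so Theorem 2 is not a tuning rule for small relative degrees. The optimal dependence on $\varepsilon$ as $\varepsilon\to0$ remains open, including the case $\varepsilon=0$. It would also be useful to know how many affine regions are needed to reach a price independent of $r$.

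## Appendix

### A. Phase Estimates

**Lemma 4.** *The phase $\theta$ has the following properties.*

*(a) On $[0,1-\eta]$, we have $\theta'''\ge r/3$ and $\theta''(\omega)\ge r\omega/3$.*

*(b) For $\omega\ge(1-\eta)^{-1}$, we have $|\theta''(\omega)|\ge r\omega^{-3}$. For $\omega\ge2$, we have $|\theta''(\omega)|\le Cr\omega^{-3}$.*

*(c) For $|\omega|\le1/2$, we have $\theta(\omega)=\tau\omega+\dfrac{\omega^3}{3\sin(3\pi/2r)}+O(r|\omega|^5)$.*

*Proof.* For $|z|<1$ we have $\Lambda(z)=\sum_{k\ge1}(-1)^{k+1}p_kz^k/k$, where $p_k=\sum_je^{-ik\alpha_j}$ is real and $|p_k|\le r$. For odd $k$, the geometric sum is $p_k=\sin(k\pi/2)/\sin(k\pi/2r)$. Hence
$$\theta(\omega)=\sum_{k\text{ odd}}\frac{\omega^k}{k\sin(k\pi/2r)},\qquad|\omega|<1,$$
which gives (c).

In the series for $\theta'''$, the terms with $k<2r$ are nonnegative, and the term $k=3$ is at least $4r/(3\pi)$. On $[0,1-\eta]$, the other terms total at most $r\sum_{k>2r}k^2(1-\eta)^{k-3}=o(1)$ in modulus. Since $\theta''(0)=0$, this proves (a). It also gives $\theta'\ge\tau\ge2r/\pi$ on that interval.

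By (2), $\theta(\omega)+\theta(1/\omega)$ is constant on $\omega>0$. Thus
$$-\theta''(\omega)=2\omega^{-3}\theta'(1/\omega)+\omega^{-4}\theta''(1/\omega).$$
The lower bound in (b) follows from the preceding paragraph, and the upper bound from the series. $\blacksquare$

### B. Kernel Estimates

In this subsection, $f_x=f\,\mathbf 1_{(x,\infty)}$ denotes a truncation. If $f$ is supported in $[0,\infty)$ and
$$\|f_x\|_2\le C\min\{(r/x)^{1/4},(r/x)^{2/3}\}\qquad\text{for all }x>0,\tag{14}$$
then Cauchy–Schwarz on dyadic intervals gives
$$\|f\|_1\le\sum_{k\in\mathbb Z}(2^kr)^{1/2}\|f_{2^kr}\|_2\le C\sqrt r.\tag{15}$$

**Lemma 5.** *For $f\in\{\kappa,\psi\}$ and $x>0$, we have $\|f_x\|_2\le C\min\{(r/x)^{1/4},r/x\}$. Consequently $\|f\|_1\le C\sqrt r$.*

*Proof.* The $L^2$ norm of $\omega\mapsto(i\omega+e^{i\alpha_j})^{-1}$ is $(\pi/\cos\alpha_j)^{1/2}$, and $\cos\alpha_j\ge\min\{2j-1,2r-2j+1\}/r$. Summing over $j$ gives $\|\Lambda'(i\,\cdot)\|_2\le Cr$. We also have
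$$|L'|\le|\Lambda'(i\omega)|,\qquad|H'|\le r|H/\omega|+|\Lambda'(i\omega)|,\qquad|H/\omega|\le\min\{1,|\omega|^{-1}\}.$$
By Plancherel's theorem, $\|tf\|_2\le Cr$, so $\|f_x\|_2\le Cr/x$. Since $\|\kappa\|_2\le C$, it remains to treat $\psi$ for $x\le r$.

For $|\omega|\ge2$,
$$|H'(\omega)|\le\sum_j\Big|\frac1{i\omega}-\frac1{i\omega+e^{i\alpha_j}}\Big|\le\frac{2r}{\omega^2},\qquad\text{and so}\qquad|H(\omega)-1|\le\frac{2r}{|\omega|}.$$
Fix a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $N\ge2$, let $\psi^{[N]}$ have Fourier transform $(1-\zeta(\omega/N))(H-1)$. Then
$$\|\psi-\psi^{[N]}\|_2\le CN^{1/2},\qquad\|\psi^{[N]}\|_2\le CrN^{-1/2},\qquad\|t\psi^{[N]}\|_2\le CrN^{-3/2}.\tag{16}$$
Hence $\|\psi_x\|_2\le CN^{1/2}+CrN^{-3/2}/x$. Taking $N=2\sqrt{r/x}$ gives the tail bound, and (15) gives the $L^1$ bound. $\blacksquare$

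**Lemma 6.** *For $f\in\{\kappa,\psi\}$ and $x\ge0$, there is $F\ge0$ with $|\widehat{f_x}|\le C+F$ and $\|F\|_8\le C$. Moreover, $|\int_x^\infty\psi|\le C$.*

*Proof.* Truncation acts on Fourier transforms by
$$\widehat{f_x}(\omega)=\frac12\hat f(\omega)+\frac1{2\pi i}\,\mathrm{p.v.}\!\int\frac{\hat f(\xi)e^{i(\xi-\omega)x}}{\omega-\xi}\,d\xi.\tag{17}$$
The Hilbert transform is bounded on $L^8$ by M. Riesz's theorem, so $\|\widehat{f_x}\|_8\le C\|\hat f\|_8$. This proves the first claim for $\kappa$ and for $\psi-\psi^{[2]}$.

The transform of $\psi-\psi^{[2]}$ is $\zeta(\omega/2)H-\zeta(\omega/2)$. The second term comes from a fixed Schwartz function. The first comes from the derivative of a Schwartz function bounded by $C$, because $|H/\omega|\le1$. Hence $|\int_x^\infty(\psi-\psi^{[2]})|\le C$.

It remains to bound the transforms of all truncations of $\psi^{[2]}$ by $C$. Let $N_*$ be the power of two in $[r,2r)$. Carlson's inequality $\|f\|_1^2\le C\|f\|_2\|tf\|_2$ and (16) give $\|\psi^{[N_*]}\|_1\le C$. The function with transform $\zeta(\omega/N_*)-\zeta(\omega/2)$ also has $L^1$ norm at most $C$. Up to these two terms, the transform of $\psi^{[2]}$ is
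$$\sum_{N=2,4,\dots,N_*/2}\big(\zeta(\xi/2N)-\zeta(\xi/N)\big)H(\xi),$$
which has modulus at most $1$.

By (17), we need to bound a sum of integrals
$$J=\mathrm{p.v.}\!\int\frac{a(\xi)e^{i\phi(\xi)}}{\xi-\omega}\,d\xi,\qquad\phi(\xi)=\xi x-\theta(\xi),$$
one for each $N$ and each interval $I=\pm[N,4N]$. Here $a$ is supported in $I$, with $|a|\le1$ and $|a'|\le C/N$. By Lemma 4(b), $|\phi''|$ is comparable to $\lambda=r/N^3$ on $I$.

If $|\omega|\notin[N/2,8N]$, then (11) gives $|J|\le C\lambda^{-1/2}/N=C\sqrt{N/r}$. These bounds have sum at most $C$.

At most five values of $N$ remain. For them, put $\delta=\lambda^{-1/2}\le N$. The range $|\xi-\omega|>\delta$ contributes at most $C\lambda^{-1/2}/\delta=C$ by (11). For the range $|\xi-\omega|\le\delta$, first extend $\phi|_I$ by its tangent lines outside $I$, where $a=0$. Replacing $a$ by $a(\omega)$ and $\phi$ by its tangent at $\omega$ changes the integral by at most $C(\delta/N+\lambda\delta^2)\le C$. What is left is a Dirichlet sine integral, which is uniformly bounded. $\blacksquare$

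**Lemma 7.** *For $f,g\in\{\kappa,\psi\}$ and $t\ge0$, the function (13) satisfies $\int_0^\infty|R_t^{f,g}(x)|\,dx\le C\sqrt r$.*

*Proof.* For $x>X>0$, we may replace $g$ by $g_X$ in (13). By Plancherel's theorem,
$$\int_X^\infty|R^{f,g}_t|^2\le\frac1{2\pi}\int|\widehat{f_t}|^2\,|\widehat{g_X}|^2.$$
By Lemma 6, both transforms are dominated by $C+F$ for one function $F$ with $\|F\|_8\le C$. Let $T\ge1$. Where $F\le T$, the integrand is at most $CT^2|\widehat{g_X}|^2$. Elsewhere it is at most $CF^4\le CF^8T^{-4}$. Thus
$$\int_X^\infty|R^{f,g}_t|^2\le CT^2\|g_X\|_2^2+CT^{-4}.$$
Take $T=\max\{1,X/r\}^{1/3}$. Lemma 5 shows that $R_t^{f,g}$ satisfies (14), and (15) concludes. $\blacksquare$

### C. Positivity Before the Front

**Lemma 8.** *There is an absolute constant $x_0$ such that $\kappa(t)>0$ for $0<t\le\tau-x_0r^{1/3}$.*

*Proof.* We use the saddle point method on the line $\operatorname{Re}z=\sigma>0$. Put
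$$m=1+\sigma,\qquad\nu=r\sigma/m^3,\qquad\Delta(\omega)=\log|B(\sigma+i\omega)|-\log B(\sigma).$$

*Decay along the line.* Since $B$ is Hurwitz, $\log|B|$ is the Poisson integral of its boundary values $\ell(x)=\frac12\log(1+x^{2r})$. Differentiating, and using that $\ell'$ is odd, gives
$$\Delta'(\omega)=\int_0^\infty\frac{4\sigma x\omega\,\ell'(x)\,dx}{\pi\big(\sigma^2+(x-\omega)^2\big)\big(\sigma^2+(x+\omega)^2\big)}.$$
For $\omega\ge0$ the integrand is nonnegative, and $\ell'(x)\ge r/(2x)$ for $x\ge1$. Keeping only $x\in[m,2m]$, we obtain
$$\Delta(\omega)\ge c\nu\omega^2\qquad\text{for }|\omega|\le4m.\tag{18}$$
For $|\omega|\ge4m$, comparing the factors of $B$ gives $e^{\Delta(\omega)}\ge(3|\omega|/4m)^r$. Therefore
$$\sqrt\nu\int_{|\omega|\ge4m}e^{-\Delta(\omega)}d\omega\le C\sqrt r\,3^{-r}.\tag{19}$$

*Derivatives at the saddle.* For $|\omega|\le m/2$, the point $\sigma+i\omega$ is at distance at least $m/5$ from the roots of $B$. This follows from real parts if $\sigma\ge1/4$, and from moduli otherwise. Hence
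$$|\Lambda'''(\sigma+i\omega)|\le Cr/m^3=C\nu/\sigma.\tag{20}$$
By (2), $\Lambda''(0)=0$. Integrating (20) if $\sigma\le1$, and estimating termwise if $\sigma\ge1$, gives $|\Lambda''(\sigma)|\le C\nu$. By (18), $-\Lambda''(\sigma)=\Delta''(0)\ge c\nu$. In particular, $\Lambda'$ decreases from $\tau$ to $0$ on $(0,\infty)$.

*Inversion.* Take $t=\Lambda'(\sigma)$ and substitute $\omega=\xi/\sqrt\nu$ in the Laplace inversion formula:
$$2\pi\sqrt\nu\,B(\sigma)e^{-\sigma t}\kappa(t)=\int\exp\big(i\omega t+\Lambda(\sigma)-\Lambda(\sigma+i\omega)\big)\,d\xi.$$
Let $Z=\nu\sigma^2=r(\sigma/m)^3\le r$. By (20), for $|\xi|\le\sqrt Z/2$ the exponent equals
$$\frac{\Lambda''(\sigma)}{2\nu}\,\xi^2+O\big(|\xi|^3/\sqrt Z\big).$$
By (18) and (19), the integrand is dominated by $e^{-c\xi^2}$, apart from a tail whose integral tends to zero as $Z\to\infty$. The integral therefore equals $(2\pi\nu/|\Lambda''(\sigma)|)^{1/2}+o(1)$ as $Z\to\infty$, uniformly in $r$ and $\sigma$. It is positive once $Z$ exceeds an absolute constant.

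For $r\ge r_0$, this holds for all $\sigma\ge\sigma_0=C_0r^{-1/3}$, where $C_0$ is a large absolute constant. Thus $\kappa>0$ on $(0,\Lambda'(\sigma_0)]$. Finally, $\Lambda'(\sigma_0)\ge\tau-Cr\sigma_0^2$, so we may take $x_0=CC_0^2$. $\blacksquare$
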